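# Size accuracy of maximum mean discrepancy tests: Why the two sample sizes should be slightly unequal

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum mean discrepancy (MMD) statistic has the same null limit for every ratio of the two sample sizes. This article asks which sample sizes make that limit most accurate. We bound the worst-case size error of the permutation-free MMD tests from above and below in terms of one integer: the smallest denominator of a fraction lying within about $n^{-1/2}$ of the sampling proportion, where $n$ is the total sample size. Equal sample sizes give the worst rate, $n^{-1/2}$. Almost every fixed proportion gives $n^{-3/4+o(1)}$, and no fixed proportion gives $o(n^{-3/4})$. Sample sizes differing by slightly more than $\sqrt n$ give $n^{-1}$ up to a logarithmic factor, which is the best possible rate. The bounds hold in any separable metric space. They require a bounded kernel and a lower bound on the limiting variance, but no smoothness of the distribution and no condition on the number of nonzero eigenvalues.

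**MSC2020 subject classifications:** Primary 62G10; secondary 60F05, 62E17.

**Keywords and phrases:** Degenerate U-statistic, Diophantine approximation, maximum mean discrepancy, rate of convergence, three-cumulant matched chi-square approximation, unequal sample sizes.

## 1. Introduction

### 1.1. Sample sizes in the two-sample problem

MMD based tests compare two distributions through their mean embeddings in a reproducing kernel Hilbert space (RKHS). Much of their theory was developed for equal sample sizes, and observations are sometimes discarded to meet this requirement. Gretton et al. [9] found the null limit for unequal sizes $n_1$ and $n_2$. Zhang and Smaga [17] normalized the statistic so that its limit is free of $n_1/n_2$. They then used the three-cumulant (3-c) matched $\chi^2$-approximation [16] to construct two tests that need neither equal sizes nor permutation. Wei et al. [15] extended the limit theory to sizes of different orders.

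These results show that unequal sample sizes are allowed. They do not say how the choice of $(n_1,n_2)$ affects the accuracy of a test calibrated by the limit. The exact null variance in [17, Theorem 4.3] is closest to its limit when $n_1=n_2$, so one may expect the balanced design to be the most accurate. We show that in the worst case it is the least accurate.

### 1.2. Existing rates of convergence

For degenerate U-statistics of one sample, Bentkus and Götze [1] proved the rate $n^{-1}$ when at least nine eigenvalues are nonzero. Götze and Zaitsev [8] obtained this rate for quadratic forms in dimension at least five; see also [2] for recent work. The constants in [1, 8] depend on the eigenvalues. Some such condition is unavoidable, since a two-point distribution produces atoms of order $n^{-1/2}$.

Unequal weights can remove these atoms. Klartag and Sodin [11] obtained the rate $n^{-1}$ for weighted sums of real random variables, for example with weights proportional to $\pm1$ and $\pm\sqrt2$. Puchkin and Ulyanov [13] used random weights to reach nearly the same rate for chi-square statistics of fixed dimension.

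The work closest to ours is that of Decrouez and Hall [3, 4] on sums of means of real lattice-valued samples. They showed that the discontinuous term of order $n^{-1/2}$ in the Edgeworth expansion is present for a fixed rational ratio of the sample sizes, and disappears when the ratio stays far enough from each fixed rational number. The idea that unbalancing the samples smooths a lattice effect is theirs.

### 1.3. Goals and results

The MMD statistic is quadratic, its feature space is infinite-dimensional, and its critical value is estimated. We therefore seek bounds that

- are uniform over kernels and distributions, whether discrete, continuous or nearly discrete;
- apply to the tests with estimated critical values;
- identify the best and the worst sample sizes.

With $n=n_1+n_2$, we obtain the following orders for the worst-case size error. Logarithmic factors are omitted.

| Sample sizes | Size error |
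|---|---|
| equal, or in any fixed rational ratio | $n^{-1/2}$ |
| almost every fixed ratio | $n^{-3/4+o(1)}$ |
| differing by $k$, with $\sqrt n\log^7n\lesssim k\lesssim n^{3/4}$ | $k/n^{3/2}$ |
| best choice | $n^{-1}$ |

Thus a slight imbalance replaces the eigenvalue conditions of [1, 8], at the price of a logarithmic factor. In contrast to linear statistics, no fixed irrational ratio achieves this.

Section 2 defines the tests. Section 3 states the main bounds, and Section 4 applies them to the choice of sample sizes. Section 5 discusses their limitations. All proofs are in Appendix A.

## 2. Hypotheses and test statistic

Let $y_{\alpha1},\dots,y_{\alpha n_\alpha}$ be i.i.d. from $P_\alpha$ $(\alpha=1,2)$ on a separable metric space $\mathcal Y$, the two samples being independent. We test $H_0:P_1=P_2$. Let $K$ be a continuous reproducing kernel with RKHS $\mathcal H$ and feature map $\phi(y)=K(\cdot,y)$. Put $\tau=n_1/n$ and $N=n_1n_2/n$. The statistic of [17] is

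$$T_n=N\Big\{\sum_{\alpha=1}^2\frac{\sum_{i\ne j}K(y_{\alpha i},y_{\alpha j})}{n_\alpha(n_\alpha-1)}-\frac{2\sum_{i,j}K(y_{1i},y_{2j})}{n_1n_2}\Big\}.\tag{1}$$

Under $H_0$, let $\mu$ and $\Sigma$ be the mean and covariance operator of $\phi(y_{11})$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and set $M_l=\sum_j\lambda_j^l$. By [17, Theorem 3.1], $T_n$ converges in distribution to

$$\tilde T=\sum_{j\ge1}\lambda_j(Z_j^2-1),\qquad Z_j\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).\tag{2}$$

Denote the distribution function of $\tilde T$ by $F$. The 3-c approximation to its upper $\epsilon$-quantile is

$$\beta_0+\beta_1\chi_d^2(\epsilon),\qquad \beta_0=-\frac{M_2^2}{M_3},\quad\beta_1=\frac{M_3}{M_2},\quad d=\frac{M_2^3}{M_3^2},\tag{3}$$

where $\chi_d^2(\epsilon)$ is the upper $\epsilon$-quantile of $\chi_d^2$.

Let $y_1,\dots,y_n$ be the pooled sample, with the first sample listed first. Let $(\tilde K^*_{ij})$ be its centered Gram matrix, with eigenvalues $n\hat\lambda_j$. We consider four tests, each rejecting when $T_n>\hat Q_\epsilon$.

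- The oracle test $T_{or}$ uses $\hat Q_\epsilon=F^{-1}(1-\epsilon)$.
- The spectral test $T_{spec}$ of [10] uses the same quantile with $\hat\lambda_j$ in place of $\lambda_j$.
- The test $T_{3c1}$ of [17] uses (3) with $\hat M_l=\sum_j\hat\lambda_j^l$.
- The test $T_{3c2}$ of [17] uses (3) with

$$\hat M_2=\Big\{1+\frac{(1-\tau)^2}{n_1-1}+\frac{\tau^2}{n_2-1}\Big\}\binom n2^{-1}\sum_{i<j}(\tilde K^*_{ij})^2,$$

$$\hat M_3=\Big\{1-\frac{(1-\tau)^3}{(n_1-1)^2}-\frac{\tau^3}{(n_2-1)^2}\Big\}\binom n3^{-1}\sum_{i<j<k}\tilde K^*_{ij}\tilde K^*_{jk}\tilde K^*_{ki}.$$

In the last two tests we set $\hat Q_\epsilon=\infty$ if $\hat M_3\le0$.

Let $Q_\epsilon$ denote $F^{-1}(1-\epsilon)$ for the first two tests and the value (3) for the last two. The limiting size is $1-F(Q_\epsilon)$. It equals $\epsilon$ for $T_{or}$ and $T_{spec}$. For the 3-c tests it includes the error of the approximation (3), which does not depend on the sample sizes.

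## 3. Asymptotic properties

### 3.1. Bounds for the size error

Fix $\tau_0\in(0,1/2)$, $m\in(0,1/30]$ and $0<\epsilon_-<\epsilon_+<1$. We use the following assumptions.

**Assumption 1.** *We have $P_1=P_2=P$.*

**Assumption 2.** *We have $\tau_0\le\tau\le1-\tau_0$.*

**Assumption 3.** *We have $K(y,y)\le1$ for all $y$, and $M_2\ge m$.*

Since $\operatorname{var}(\tilde T)=2M_2$, Assumption 3 only keeps the limit from collapsing relative to the kernel bound. For example, it holds for some $m$, uniformly in the dimension, in the equicorrelated normal model of [17] with the Gaussian kernel and the dimension based width.

For each of the four tests, define the worst-case size error

$$\Delta(n_1,n_2)=\sup_{(\mathcal Y,K,P)}\ \sup_{\epsilon_-\le\epsilon\le\epsilon_+}\big|\Pr(T_n>\hat Q_\epsilon)-\{1-F(Q_\epsilon)\}\big|,\tag{4}$$

where the first supremum is taken under Assumptions 1 and 3. For $w>0$, put

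$$q_n(w)=\min\big\{q\in\mathbb N:\ |\tau-p/q|\le wn^{-1/2}\text{ for some integer }p\big\}.\tag{5}$$

Unless stated otherwise, $c$, $C$, $w_0$ and $n_0$ are positive constants depending only on $\tau_0$, $m$ and $\epsilon_\pm$. All results below hold for each of the four tests.

**Theorem 3.1.** *Under Assumption 2, for $n\ge n_0$ we have*

$$\Delta(n_1,n_2)\le\frac{C\log^2n}{\sqrt n\;q_n(\log^7n)}.$$

**Theorem 3.2.** *Under Assumption 2, for $n\ge n_0$ we have*

$$\Delta(n_1,n_2)\ge\frac{c}{\sqrt n\;q_n(w_0)}\qquad\text{and}\qquad\Delta(n_1,n_2)\ge\frac cn.$$

*Both bounds hold already for one Gaussian kernel on the real line and two-point distributions.*

**Remark 3.1.** The window in (5) has a geometric meaning. For binary data, the rejection boundary is nearly a straight line in the plane of the two counts. Removing the diagonal terms in (1) and estimating the critical value tilt this line by an amount of order $n^{-1/2}$ that depends on $P$. An unfavorable $P$ aligns the line with any rational direction in the window. If that direction has denominator $q$, about $\sqrt n/q$ lattice points enter the rejection region together, each with probability of order $1/n$. Theorem 3.1 shows that, apart from the logarithms, no kernel or distribution behaves worse.

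### 3.2. Fixed sampling proportions

**Corollary 3.1.** *Let $n_1=\lfloor\tau^*n\rfloor$ for a fixed $\tau^*\in(\tau_0,1-\tau_0)$, and let $n\to\infty$.*

*(a) If $\tau^*$ is rational, then $cn^{-1/2}\le\Delta(n_1,n_2)\le Cn^{-1/2}\log^2n$, where $c$ also depends on $\tau^*$.*

*(b) For almost every $\tau^*$, and for every algebraic irrational $\tau^*$, we have $\Delta(n_1,n_2)=n^{-3/4+o(1)}$.*

*(c) For every $\tau^*$, we have $\limsup n^{3/4}\Delta(n_1,n_2)>0$.*

## 4. Choice of sample sizes

By Theorem 3.1, the proportion $\tau$ should lie in a long interval containing no fraction with a small denominator. Such intervals are found next to the simplest fractions, and in particular next to $1/2$.

**Theorem 4.1.** *Let $k=|n_1-n_2|$ and $n\ge n_0$.*

*(a) If $k\le2w_0\sqrt n$, then $\Delta(n_1,n_2)\ge cn^{-1/2}$.*

*(b) If $4\sqrt n\log^7n\le k\le\sqrt{w_0}\,n^{3/4}$, then*

$$\frac{ck}{n^{3/2}}\le\Delta(n_1,n_2)\le\frac{Ck\log^2n}{n^{3/2}}.$$

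*Hence the minimum of $\Delta(n_1,n_2)$ over all allocations satisfying Assumption 2 lies between $c/n$ and $Cn^{-1}\log^9n$.*

If the data have already been collected, the accuracy can be improved by discarding a vanishing fraction of them.

**Theorem 4.2.** *Under Assumption 2 and for $n\ge n_0$, one can discard at most $C\sqrt n\log^7n$ observations, their number depending only on $(n_1,n_2)$, so that the new sizes satisfy*

$$\Delta(n_1',n_2')\le Cn^{-3/4}\log^{11/2}n.$$

*If $\tau=p_0/q_0$ with positive integers $p_0,q_0$, one can likewise achieve $\Delta(n_1',n_2')\le Cq_0n^{-1}\log^9n$.*

**Remark 4.1.** Neither operation changes the limit of $n_1/n$, so the asymptotic power in [17, Theorem 3.3] is unchanged. It is nevertheless much cheaper to plan the imbalance than to discard data. For a fixed total, $N=(n/4)(1-k^2/n^2)$, so the smallest $k$ in Theorem 4.1(b) reduces $N$ by a fraction $O(n^{-1}\log^{14}n)$. Discarding reduces it by a fraction $O(n^{-1/2}\log^7n)$.

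## 5. Concluding remarks

Although the null limit of the MMD statistic ignores the ratio of the sample sizes, the worst-case rate of convergence depends strongly on it. Equal sizes give the worst rate, and nearly equal sizes give the best one up to a logarithmic factor.

These conclusions are asymptotic, and we have not carried out a numerical study. The powers of $\log n$ were not optimized, so the imbalance in Theorem 4.1(b) is not a prescription for small samples. The range between parts (a) and (b) of that theorem is not resolved. The lower bounds concern the worst case, and a fixed distribution with many nonzero eigenvalues may behave better. Data-dependent kernel widths, and high-dimensional models in which $M_2\to0$, are not covered.

## Appendix A: Proofs

Write $\ell=\log n$ and let $n$ be large. All $O$ and $o$ terms are uniform under Assumptions 1–3 and in $\epsilon\in[\epsilon_-,\epsilon_+]$. An event is called *likely* if its complement has probability $O(n^{-2})$.

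Set $x_i=\phi(y_i)-\mu$, and let $(y,x)$ and $(y',x')$ be independent copies of $(y_1,x_1)$. Let $a_i=a=(1-\tau)/\sqrt N$ for $i\le n_1$, and $a_i=a'=-\tau/\sqrt N$ otherwise, so that $\sum a_i^2=1$. We have $\|x\|\le2$, $M_1\le1$ and $M_2^2\le M_1M_3$. Consequently

$$\lambda_1\ge\beta_1\ge m,\qquad M_3\ge m^2,\qquad d\ge1,\qquad\sum_{j>r}\lambda_j^2\le\lambda_{r+1}\le\frac1{r+1}.\tag{6}$$

We use Bernstein's inequality and Hoeffding's inequality in Hilbert space [12]. The latter states that $\Pr(\|\sum\xi_i\|\ge u)\le2\exp\{-u^2/(2\sum b_i^2)\}$ for independent centered $\xi_i$ with $\|\xi_i\|\le b_i$.

We also use the moment inequality of [6, Section 3], combined with decoupling [5]. For bounded completely degenerate kernels $h_{ij}=h_{ji}$, symmetric in their arguments, and for $k\ge2$, the $L^k$-norm of $\sum_{i\ne j}h_{ij}(y_i,y_j)$ is at most

$$C(k^{1/2}A_1+kA_2+k^{3/2}A_3+k^2A_4).$$

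Here $A_1^2=\sum Eh_{ij}^2$, $A_2$ is the $L^2$ operator norm of $(h_{ij})$, $A_3^2=\sup_{j,u}\sum_iEh_{ij}^2(y_i,u)$, and $A_4=\max\|h_{ij}\|_\infty$.

Let $\Pi$ project onto the first $r$ eigenvectors of $\Sigma$, and put $S^\perp=\sum_{i\ne j}a_ia_j\langle(I-\Pi)x_i,x_j\rangle$. For this sum, $A_2\le C\lambda_{r+1}$, $A_3^2\le C\lambda_{r+1}/n$ and $A_4\le C/n$. The third term is absorbed by the second and fourth, and so

$$\|S^\perp\|_k\le C\Big\{k^{1/2}\Big(\sum_{j>r}\lambda_j^2\Big)^{1/2}+k\lambda_{r+1}+\frac{k^2}n\Big\}.\tag{7}$$

### A.1. The limit distribution and the critical values

**Lemma A.1.** *There are constants $J\in\mathbb N$ and $\delta>0$ such that $Q_\epsilon+\lambda_1+\dots+\lambda_J\ge5\delta$. Moreover, let $b$ satisfy*

$$b+\lambda_1+\dots+\lambda_J\ge4\delta.\tag{8}$$

*(a) We have $|F^{(j)}(u)|\le C^jj!$ for all $j\ge1$ and $|u-b|\le2\delta$.*

*(b) Let $Z_0$ be a further independent standard normal variable. Let $W$ be an $L^2$-limit of polynomials of degree at most six in $Z_0,Z_1,\dots$, with $EW^2\le1$. Then the signed measure $E(W;\tilde T\in\cdot)$ has a density on $[b-2\delta,b+2\delta]$, and this density and its first six derivatives are bounded by $C$.*

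*Proof of Lemma A.1.* If $u+\sum_{j\le J}\lambda_j<5\delta$, then (6) and Chebyshev's inequality give

$$F(u)\le\Pr(mZ_1^2\le6\delta)+2/(J\delta^2).$$

This is less than $1-\epsilon_+$ if we take $\delta$ small and then $J$ large, which proves the first claim for $F^{-1}(1-\epsilon)$. For (3), the Cauchy–Schwarz inequality gives $M_2-1/J\le(M_3\sum_{j\le J}\lambda_j)^{1/2}$. Hence $\beta_0+\sum_{j\le J}\lambda_j\ge-2/(Jm^2)$. Since $\beta_1\chi_d^2(\epsilon)\ge m\chi_1^2(\epsilon_+)$, the claim follows again.

Let $\psi(z)=\prod_je^{-z\lambda_j}(1-2z\lambda_j)^{-1/2}$, which equals $Ee^{z\tilde T}$ for imaginary $z$. In the sector $\pi/3\le\arg z\le\pi/2$, with $v=4\lambda_j\operatorname{Re}z$, we have

$$|1-2z\lambda_j|^2\ge1-v+v^2\ge\max(3/4,e^{-v}).$$

Using the first bound for $j\le J$ and the second for $j>J$, we get

$$|\psi(z)e^{-zu}|\le2^J\exp\{-(u+\lambda_1+\dots+\lambda_J)\operatorname{Re}z\}.\tag{9}$$

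Expand $W$ in products of normalized Hermite polynomials. Only products of even polynomials in $Z_1,Z_2,\dots$ contribute to $\psi_W(z)=E(We^{z\tilde T})$. With $\rho_j=2z\lambda_j/(1-2z\lambda_j)$,

$$E\{\mathrm{He}_{2k}(Z_j)e^{z\lambda_jZ_j^2}\}=(2k-1)!!\,\rho_j^k(1-2z\lambda_j)^{-1/2}.$$

Since $(2k-1)!!\le\sqrt{(2k)!}$, the Cauchy–Schwarz inequality shows that $\psi_W$ extends analytically to the sector, with

$$|\psi_W(z)|\le|\psi(z)|\Big(1+\sum_j|\rho_j|^2\Big)^{3/2}\le C(1+|z|)^3|\psi(z)|.$$

Convolve the signed measure with a gamma distribution, so that $\psi_W$ is multiplied by $(1-\eta z)^{-5}$. Apply Fourier inversion, rotate the contour, and let $\eta\downarrow0$. On the half-line $u+\lambda_1+\dots+\lambda_J>0$ this gives the density

$$\frac1\pi\operatorname{Im}\int_0^{\infty e^{\mathrm i\pi/3}}\psi_W(z)e^{-zu}\,dz.\tag{10}$$

Differentiating (10) and using (9) proves (b), and also (a) on taking $W=1$. □

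**Lemma A.2.** *For each test and level there is a function $g$ with $Eg(y)=0$ and $|g|\le C$ such that, for*

$$S=\sum_{i\ne j}a_ia_j\langle x_i,x_j\rangle+\frac1n\sum_ig(y_i),\tag{11}$$

*it is likely that $|(T_n-\hat Q_\epsilon)-(S-Q_\epsilon)|\le C\ell/n$.*

*Proof of Lemma A.2.* The statistic (1) is unchanged when $K(y_i,y_j)$ is replaced by $\langle x_i,x_j\rangle$. Its between-sample coefficients are $a_ia_j$. Its within-sample coefficients are $a_ia_j\{1+(n_\alpha-1)^{-1}\}$. By Hoeffding's inequality, it is therefore likely that $T_n$ differs from the first sum in (11) by $O(\ell/n)$. This settles $T_{or}$, with $g=0$.

The $\hat\lambda_j$ are the eigenvalues of $\Sigma+A$, where

$$A=\frac1n\sum_i(x_i\otimes x_i-\Sigma)-\bar x\otimes\bar x.$$

It is likely that $\|\bar x\|^2+\|A\|^2\le C\ell/n$, with $\|A\|$ the Hilbert–Schmidt norm. It thus suffices to show that

$$\hat Q_\epsilon=Q_\epsilon+L(A)+O(\|A\|^2+1/n)$$

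for a nonrandom linear functional $L$ of norm at most $C$. We then take $g(y)=-L(x\otimes x-\Sigma)$.

For $T_{3c1}$ this is Taylor's formula, because (3) is a smooth function of $(\operatorname{tr}\Sigma^2,\operatorname{tr}\Sigma^3)\in[m,1]\times[m^2,1]$. The estimators of $T_{3c2}$ differ from those of $T_{3c1}$ by $O(1/n)$, because $|\tilde K^*_{ij}|\le4$.

For $T_{spec}$, let $\psi_v$ and $F_v$ correspond to $\Sigma_v=\Sigma+vA$, $0\le v\le1$. The eigenvalues move by at most $\|A\|$, which we may assume is at most $\delta/J$. In the sector, $R=(I-2z\Sigma_v)^{-1}$ has operator norm at most 2, and

$$\partial_v\log\psi_v=2z^2\operatorname{tr}(R\Sigma_vA),\qquad\partial_v^2\log\psi_v=2z^2\operatorname{tr}(RARA).$$

By (9) and (10), for $k=1,2$ and $u\ge Q_\epsilon-\delta$,

$$|\partial_v^kF_v'(u)|\le C\|A\|^k(u-Q_\epsilon+4\delta)^{-3}.$$

Integrating over $[u,\infty)$ bounds $\partial_v^kF_v(u)$. Hence, for $|u-Q_\epsilon|\le\delta$,

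$$F_1(u)=1-\epsilon+F'(Q_\epsilon)(u-Q_\epsilon)+L_1(A)+O\{(u-Q_\epsilon)^2+\|A\|^2\},$$

where $L_1$ is linear with norm at most $C$.

It remains to check that $F'(Q_\epsilon)\ge c$. Write $\tilde T=\lambda_1Z_1^2+Y$. Then $Y\ge-1$ and $\Pr(Y<Q_\epsilon)\ge1-\epsilon_+$, while $Q_\epsilon\le C$ by Chebyshev's inequality. The density of $\lambda_1Z_1^2$ is bounded below on $(0,C+2]$, which gives the claim. Thus $L=-L_1/F'(Q_\epsilon)$ works. □

### A.2. High frequencies

In Sections A.2 and A.3, $S$ is given by (11), $b$ satisfies (8), and $q=q_n(\ell^7)$. Note that $q\le\sqrt n/\ell^7$. Put $t_0=\ell^{12}$, and let $t_1$ be the largest number of the form $2^jt_0$ not exceeding $q\sqrt n/\ell^2$. Then

$$\sqrt n/(2\ell^2)\le t_1\le n/\ell^9.\tag{12}$$

In the next three lemmas, $t_0\le t\le t_1$. We distinguish two cases according to the size of

$$\Lambda(t)=\sum_j\min(1,t^2\lambda_j^2).$$

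When $\Lambda(t)$ is small, we reduce the problem to linear forms and use the arithmetic of $\tau$. When it is large, we use the quadratic part of $S$.

The first lemma bounds characteristic functions by distances to the integers, as in [11, Section 5]. It must tolerate perturbations that are not proportional to the weights.

**Lemma A.3.** *Let $\theta\in\mathcal H$ satisfy $\|\theta\|\le5t\ell$ and $\|\Sigma^{1/2}\theta\|\ge t/(2\ell^2)$. Let $e_1,e_2$ be real functions bounded by $Ct/n$, and put*

$$\varphi_1=Ee^{\mathrm i\{a\langle\theta,x\rangle+e_1(y)\}},\qquad\varphi_2=Ee^{\mathrm i\{a'\langle\theta,x\rangle+e_2(y)\}}.$$

*Then $|\varphi_1\varphi_2|\le\exp(-c\ell^6/n)$.*

*Proof of Lemma A.3.* Let $\rho=t/\sqrt n$ and $v=\langle\theta,x-x'\rangle/(2\pi\sqrt N)$. Then $|\varphi_\alpha|^2=E\cos(2\pi v_\alpha)$, where

$$v_1=(1-\tau)v+O(\rho/\sqrt n),\qquad v_2=-\tau v+O(\rho/\sqrt n).$$

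Since $|v|\le C\ell\rho$ and $Ev^2\ge c\rho^2/\ell^4$, the event $|v|\ge\rho/\ell^3$ has probability at least $c/\ell^6$.

Suppose that on this event $v_1$ and $v_2$ are both within $\ell^6/\sqrt n$ of integers $j_1$ and $j_2$. Put $j=j_1-j_2$. Considering $v_1-v_2$ and $\tau v_1+(1-\tau)v_2$, we obtain

$$\max(|j-v|,\ |\tau j+j_2|)\le(2\ell^6+C\rho)/\sqrt n.$$

The right side is at most $|v|/2$, because $\rho\ge\ell^{12}/\sqrt n$. Hence $j\ne0$ and

$$\max\{1,\rho/(2\ell^3)\}\le|j|\le C\ell\rho<q.$$

It follows that $|\tau+j_2/j|\le(2\ell^6+C\ell^3)/\sqrt n\le\ell^7/\sqrt n$. This contradicts the definition of $q$.

Since $1-\cos(2\pi u)\ge8\operatorname{dist}(u,\mathbb Z)^2$, we conclude that $2-|\varphi_1|^2-|\varphi_2|^2\ge c\ell^{-6}\ell^{12}/n$. The lemma follows. □

**Lemma A.4.** *Suppose that $\Lambda(t)<\ell^2$. Let $h(u)=\int e^{\mathrm isu}\nu(ds)$, where $\nu$ is a complex measure on $t/2\le|s|\le2t$ with total variation at most $C$. Then*

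$$|Eh(S)|\le\sup_{|u-b|\ge\delta}|h(u)|+Cn^{-2}.$$

*Proof of Lemma A.4.* Let $\Pi$ project onto the eigenvectors with $\lambda_j\ge1/(t\ell)$. Its rank $r$ is at most $\ell^4$, and we identify its range with $\mathbb R^r$. With an independent $Z\sim\mathcal N(0,I_r)$, put

$$U=\sum_ia_i\Pi x_i,\qquad\zeta=U+t^{-1/2}Z,\qquad\mathcal G=\{z\in\mathbb R^r:\|z\|\le\ell,\ \|\Sigma^{1/2}z\|\ge\ell^{-2}\}.$$

It suffices to prove that, for $t/2\le|s|\le2t$,

$$\Pr(S>b-\delta,\ \zeta\notin\mathcal G)\le Cn^{-2},\qquad|E(e^{\mathrm isS};\zeta\in\mathcal G)|\le n^{-2}.\tag{13}$$

For the first bound, let $\Pi_0$ project onto the eigenvectors with $\lambda_j\ge\ell^{-2}$. Apply (7) to $\Pi_0$ with $k=\lceil2\ell\rceil$. By (6), the right side of (7) is then $O(\ell^{-1/2})$. Markov's and Hoeffding's inequalities show that it is likely that

$$S=\|\Pi_0U\|^2-\operatorname{tr}(\Pi_0\Sigma)+o(1).$$

We also have $\operatorname{tr}(\Pi_0\Sigma)\ge\sum_{j\le J}\lambda_j-J\ell^{-2}$. On this event, $S>b-\delta$ and (8) imply $\|\Pi_0U\|^2\ge2\delta$, and hence $\|\Sigma^{1/2}U\|\ge\sqrt{2\delta}/\ell$. It is also likely that $\|U\|\le C\sqrt\ell$ and $\|\zeta-U\|\le2\ell^2t^{-1/2}\le2\ell^{-4}$. Together these give $\zeta\in\mathcal G$.

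For the second bound, write

$$S=\|U\|^2+S^\perp+\frac1n\sum_ig_i(y_i),\qquad g_i(y)=g(y)-na_i^2\|\Pi x\|^2.$$

The functions $g_i$ are bounded and are the same within each sample. Take $k=\lceil\ell^3\rceil$. Since $t^2\sum_{j>r}\lambda_j^2\le\ell^2$ and $t\lambda_{r+1}\le1/\ell$, inequalities (7) and (12) give $\|sS^\perp\|_k\le C\ell^{5/2}$.

We may therefore replace $e^{\mathrm isS^\perp}$ by its Taylor polynomial of degree $k-1$, with an error in expectation of at most $E|sS^\perp|^k/k!\le e^{-k}$. Multiplied out, this polynomial is a sum of monomials, each involving fewer than $2k$ observations. Their supremum norms sum to at most $\sum_{j<k}(8tn)^j\le n^{2k}$.

Next, with $\omega=t/2-\mathrm is$, we have

$$\mathrm is\|u\|^2-\tfrac t2\|u-z\|^2=-\omega\|u-z\|^2+2\mathrm is\langle z,u\rangle-\mathrm is\|z\|^2.$$

Moreover, $|\omega|\ge t/2$ and $\operatorname{Re}\{1/(4\omega)\}\ge1/(34t)$. Fourier inversion of $e^{-\omega\|u-z\|^2}$ gives

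$$e^{\mathrm is\|u\|^2}\Pr(u+t^{-1/2}Z\in\mathcal G)=\int_{\mathcal G}\int_{\mathbb R^r}\gamma(z,\xi)e^{\mathrm i\langle2sz+\xi,u\rangle}\,d\xi\,dz,$$

where $|\gamma(z,\xi)|\le e^{-\|\xi\|^2/(34t)}$. The integral of $|\gamma|$ is at most $n^r$. Its part over $\|\xi\|>t/\ell^3$ is at most $n^re^{-t/(68\ell^6)}\le n^re^{-\ell^6/68}$.

For $z\in\mathcal G$ and $\|\xi\|\le t/\ell^3$, the vector $\theta=2sz+\xi$ satisfies the conditions of Lemma A.3, with the perturbations $sg_i/n$. For each monomial, integrate out the observations that it does not involve. This yields a factor of modulus at most $|\varphi_1\varphi_2|^{\tau_0n-2k}\le e^{-c\ell^6}$. Altogether,

$$|E(e^{\mathrm isS};\zeta\in\mathcal G)|\le e^{-k}+2n^{2k+r}e^{-c\ell^6}.$$

Since $n^{2k+r}=e^{O(\ell^5)}$, this proves (13). □

The next proof uses the symmetrization method of Götze [7]. We restrict it to pairs of nearby points, which allows frequencies almost as large as $n$.

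**Lemma A.5.** *If $\Lambda(t)\ge\ell^2$, then $|Ee^{\mathrm isS}|\le Cn^{-2}$ for $t/2\le|s|\le2t$.*

*Proof of Lemma A.5.* Put $\varphi(\theta)=Ee^{\mathrm i\langle\theta,x\rangle}$, $\tilde x=x-x'$ and $R(\theta)=E(\langle\theta,\tilde x\rangle^2;|\langle\theta,\tilde x\rangle|>1)$. Since $1-\cos u\ge u^2/4$ for $|u|\le1$, we have $|\varphi(\theta)|^2\le\exp\{-\langle\theta,\Sigma\theta\rangle/2+R(\theta)/4\}$. Separating the cases $nR(\theta)\ge1$ and $nR(\theta)<1$ gives

$$|\varphi(\theta)|^j\le2e^{-j\langle\theta,\Sigma\theta\rangle/4}+nR(\theta),\qquad1\le j\le n.\tag{14}$$

For $k\le n_1$, let $X=\sqrt t\,a\sum_{i\le k}x_i$. Its coordinates $X_j$ in the eigenbasis are uncorrelated, with variances $\sigma_j=tka^2\lambda_j\le t\lambda_j$. Choose $k$ and $r$ as follows.

- Case (i): if $\sigma_{\lceil\ell\rceil}>\ell$ for some $k\le n_1$, take the least such $k$, and $r=\lceil\ell\rceil$.
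- Case (ii): otherwise take $k=n_1$ and $r=\#\{j:\sigma_j>\ell\}$.

By (12), one observation adds $o(1)$ to each $\sigma_j$. In both cases, therefore, $r\le2\ell$, $\sigma_j>\ell$ for $j\le r$, and $\sigma_j\le2\ell$ for $j>r$.

By Bernstein's inequality, the event $\mathcal B=\{|X_j|\le\ell\sqrt{\sigma_j}\text{ for all }j\le r\}$ is likely. Cover this box by disjoint cubes of side $\ell^2$. Their number $L$ satisfies

$$L\le\prod_{j\le r}2\sqrt{\sigma_j/\ell}\le e^{2\ell^2}.$$

Let $X'$ be an independent copy of $X$. Write $X\sim X'$ if their first $r$ coordinates lie in the same cube, which is automatic when $r=0$.

Condition on $y_{k+1},\dots,y_{n_1}$. The only term of $S$ involving both $y_1,\dots,y_k$ and the second sample is $2t^{-1/2}a'\sum_{i>n_1}\langle X,x_i\rangle$. Apply the Cauchy–Schwarz inequality over the cubes and over the second sample, and expand the square. This gives

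$$|E(e^{\mathrm isS};\mathcal B)|^2\le L\,E\{|\varphi(\theta)|^{n_2};X\sim X'\},\qquad\theta=2st^{-1/2}a'(X-X').\tag{15}$$

We apply (14) and first bound its remainder. If $X\sim X'$, the first $r$ coordinates contribute at most $4\sqrt r\,\ell^2\le\ell^3$ to $|\langle X-X',\tilde x\rangle|$. Given $\tilde x$, the other coordinates contribute a sum of independent centered variables bounded by 1, with total variance at most $64\ell$. This sum exceeds $\ell^3$ in modulus with probability at most $e^{-c\ell^3}$. Since $|2st^{-1/2}a'|\le C\ell^{-9/2}$, and $|\langle\theta,\tilde x\rangle|\le Cn$ always, we get

$$nE\{R(\theta);X\sim X'\}\le e^{-c\ell^3}.$$

For the main term, put $\gamma_j=\min(1,\tau t\lambda_j/2)$. Since $n_2a'^2=\tau$,

$$n_2\langle\theta,\Sigma\theta\rangle/4\ge\tfrac12\sum_j\gamma_j(X_j-X_j')^2.$$

Let $\Xi$ be a Gaussian element of $\mathcal H$ with independent $\mathcal N(0,\gamma_j)$ coordinates. Applying (14) with exponent $k$, we obtain

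$$Ee^{-\sum_j\gamma_j(X_j-X_j')^2/2}=E|\varphi(\sqrt t\,a\Xi)|^{2k}\le2\prod_j(1+\gamma_j\sigma_j/2)^{-1/2}+e^{-c\ell^3}.$$

Here the remainder is small because, given $\tilde x$, the variable $\langle\sqrt t\,a\Xi,\tilde x\rangle$ is normal with variance $O(\ell^{-9})$.

For $j\le r$ we have $\gamma_j=1$, so the corresponding factors offset those of $L$. Thus (15) yields

$$|E(e^{\mathrm isS};\mathcal B)|^2\le4(8/\ell)^{r/2}\prod_{j>r}(1+\gamma_j\sigma_j/2)^{-1/2}+e^{-c\ell^3}.$$

In case (i), $(8/\ell)^{r/2}\le n^{-4}$. In case (ii), $\sigma_j=(1-\tau)t\lambda_j$, so $\gamma_j\sigma_j\ge c\min(1,t^2\lambda_j^2)$. The product is then at most $e^{-c(\ell^2-r)}\le n^{-4}$. □

### A.3. Low frequencies and the upper bound

**Lemma A.6.** *Let $h$ be smooth. Suppose that for $0\le j\le9$ we have $|h^{(j)}|\le Ct_0^j$ everywhere, and $|h^{(j)}(u)|\le C$ for $|u-b|\ge\delta$. Then $|Eh(S)-Eh(\tilde T)|\le C/n$.*

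*Proof of Lemma A.6.* In $\mathcal H\oplus\mathbb R$, define

$$\xi_i=\big(a_ix_i,\ n^{-1/2}\{g(y_i)-na_i^2(\|x_i\|^2-M_1)\}\big).$$

These elements are independent and centered, with $\|\xi_i\|\le Cn^{-1/2}$. We have $h(S)=f(\sum\xi_i)$, where $f(u,v)=h(\|u\|^2-M_1+n^{-1/2}v)$. The derivatives of $f$ up to order nine are bounded by $Ct_0^9(1+\|u\|)^9$.

Let $\eta_i$ be independent centered Gaussian elements with the covariances of the $\xi_i$. Let $G=(G_1,G_2)$ be an independent copy of $\sum\eta_i$. We may take $\tilde T=\|G_1\|^2-M_1$. Lindeberg's replacement method gives

$$\begin{aligned}Eh(S)={}&Ef(G)+\frac16\sum_iED^3f(G)[\xi_i^3]+\frac1{24}\sum_iE\{D^4f(G)[\xi_i^4]-D^4f(G)[\eta_i^4]\}\\&+\frac1{36}\sum_{j<i}ED^6f(G)[\xi_i^3,\xi_j^3]+O(t_0^9n^{-3/2}).\end{aligned}\tag{16}$$

To see this, note that the hybrid sums $V_i=\sum_{j<i}\xi_j+\sum_{j>i}\eta_j$ have bounded moments of every fixed order. Telescoping and Taylor expansion to order four give the first two sums in (16) with $V_i$ in place of $G$. In the third-order terms, telescope again and expand to order three. This produces the double sum, evaluated at hybrid sums, with total remainder $O(t_0^9n^{-3/2})$. Restoring the missing centered summand $\eta_i$ has the same total cost. Finally, the coefficients of the fourth- and sixth-order terms have total size $O(1/n)$. Replacing their hybrid sums by $G$ costs a further factor $O(t_0^9n^{-1/2})$. This proves (16).

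Now apply the chain rule in (16), and expand $h^{(j)}(\tilde T+n^{-1/2}G_2)$ around $\tilde T$. The terms of order $n^{-1/2}$ are $h'(\tilde T)G_2$ and third derivatives of the even function $u\mapsto h(\|u\|^2-M_1)$ at $G_1$. They are odd in $G$ and have mean zero. Hence

$$Eh(S)=Eh(\tilde T)+\frac1n\sum_{j=1}^6E\{h^{(j)}(\tilde T)W_j\}+O(t_0^9n^{-3/2}),$$

where each $W_j$ is a polynomial in $G$ of degree at most six, with $|W_j|\le C(1+\|G\|)^6$.

Split each expectation by a smooth cutoff that equals 1 on $[b-\delta,b+\delta]$ and is supported in $(b-2\delta,b+2\delta)$. The inner part is $O(1)$ by Lemma A.1(b), after integrating by parts $j$ times. The outer part is $O(1)$ by assumption. □

*Proof of Theorem 3.1.* Let $k_0$ be the probability density proportional to $\{\sin(u/4)/u\}^4$, and let

$$k_1(u)=\frac{u-\sin u}{u^3}=\frac12\int_0^1(1-s)^2\cos(su)\,ds.$$

The function $k_1$ lies between two positive multiples of $(1+u^2)^{-1}$. For a large absolute constant $C_0$, put

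$$H_\pm(u)=\int_{-\infty}^{t_1(u-b)}k_0(v)\,dv\pm C_0k_1(t_1(u-b)).$$

Then

$$H_-\le1_{(b,\infty)}\le H_+,\qquad|H_\pm(u)-1_{(b,\infty)}(u)|\le\frac C{1+t_1^2(u-b)^2}.\tag{17}$$

The derivatives $H_\pm'$ have bounded $L^1$-norms and Fourier transforms supported in $[-t_1,t_1]$. Let $H$ be either function.

Fix an even function $\kappa$ whose Fourier transform equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Taking this transform in the Gevrey class of order $3/2$ makes $\kappa$ and its first nine derivatives $O(e^{-|u|^{1/2}})$. With $\kappa_t(u)=t\kappa(tu)$, we have

$$H=H*\kappa_{t_0}+\sum_{t=t_0,2t_0,\dots,t_1}h_t,\qquad h_t=H*(\kappa_{2t}-\kappa_t).$$

The Fourier transform of $h_t$ is $O(1/t)$ and is supported in $t/2\le|s|\le2t$. Since $\kappa_{2t}-\kappa_t$ has integral zero, (17) gives, for $|u-b|\ge\delta$,

$$|h_t(u)|\le C(t_1^{-2}+e^{-c\ell^6})\le Ct_1^{-2}.$$

Lemmas A.4 and A.5 therefore give $|Eh_t(S)|\le Ct_1^{-2}$ for each of the $O(\ell)$ values of $t$. The same estimate applied to the derivatives of $\kappa_{t_0}$ shows that $H*\kappa_{t_0}$ satisfies the conditions of Lemma A.6. Thus

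$$EH(S)=\int\kappa_{t_0}(v)EH(\tilde T-v)\,dv+O(1/t_1).$$

By (17) and Lemma A.1(a), $EH(\tilde T-v)=1-F(b+v)+O(1/t_1)$ for $|v|\le\delta$. The range $|v|>\delta$ contributes $O(e^{-c\ell^6})$.

By Lemma A.1(a) and the boundedness of $F$, the function $F(b+v)$ differs from its Taylor polynomial of degree $j-1$ by at most $(C|v|)^j$, for all real $v$. All moments of $\kappa$ of positive order vanish. Taking $j=\lceil\ell\rceil$, we obtain

$$\Big|\int\kappa_{t_0}(v)F(b+v)\,dv-F(b)\Big|\le\frac{C^j(2j+1)!}{t_0^j}\le n^{-2}.$$

Hence $EH_\pm(S)=1-F(b)+O(1/t_1)$. By (17),

$$\Pr(S>b)=1-F(b)+O(1/t_1).$$

Apply this with $b=Q_\epsilon\pm C\ell/n$, which satisfies (8). Lemmas A.2 and A.1(a) complete the proof, since $\ell/n\le1/t_1\le2\ell^2/(q\sqrt n)$. □

### A.4. The lower bound

*Proof of Theorem 3.2.* Take the Gaussian kernel on $\mathbb R$ with $K(0,1)=1/2$, and let $P$ be Bernoulli with parameter $\vartheta\in[1/4,3/4]$. Put $v(u)=u(1-u)$. The only nonzero eigenvalue is $v(\vartheta)$, so $M_2\ge9/256>m$. The approximation (3) is exact, and all four tests have limiting size $\epsilon$.

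Let $B_1$ and $B$ count the ones in the first sample and the pooled sample, and put $D=B_1-\tau B$. Then

$$T_n=\frac{D^2}N-\frac N{n_1-1}v\Big(\frac Bn+\frac D{n_1}\Big)-\frac N{n_2-1}v\Big(\frac Bn-\frac D{n_2}\Big).\tag{18}$$

Let $z>0$ satisfy $z^2=\chi_1^2\{(\epsilon_-+\epsilon_+)/2\}$. Put $(v^*,\gamma)=(v(\vartheta),1)$ for $T_{or}$, and $(v^*,\gamma)=(v(B/n),z^2)$ for the other tests. When $B=n\vartheta+O(\sqrt n)$, we have

$$\hat Q_\epsilon=v^*\{\chi_1^2(\epsilon)-1\}+O(1/n).\tag{19}$$

Let $q=q_n(w_0)$, and write the corresponding fraction as $p/q=\tau+\eta/\sqrt n$, with $|\eta|\le w_0$. If $w_0\le1$ is small enough, the intermediate value theorem gives $\vartheta\in[1/4,3/4]$ such that

$$\gamma(1-2\vartheta)=2z\eta\Big\{\frac{v(\vartheta)}{\tau(1-\tau)}\Big\}^{1/2}.\tag{20}$$

Choose integers $B^0=n\vartheta+O(1)$ and $B_1^0$ with $D^0=B_1^0-\tau B^0=z\sqrt{Nv(\vartheta)}+O(1)$. Consider the outcomes

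$$(B_1,B)=(B_1^0+jp,\ B^0+jq),\qquad j\in\mathbb Z,\quad|j|\le\sqrt n/q.$$

There are at least $\sqrt n/q$ of them. At each, both binomial counts are within $O(\sqrt n)$ of their means, so each has probability at least $c/n$ by Stirling's formula.

At these outcomes $D=D^0+jq\eta/\sqrt n$. Expanding (18) gives

$$T_n-(z^2-1)v^*=e_n+\frac{jq}n\Big[2z\eta\Big\{\frac{v(\vartheta)}{\tau(1-\tau)}\Big\}^{1/2}-\gamma(1-2\vartheta)\Big]+O(1/n),$$

where $e_n=O(n^{-1/2})$ is the value of the left side at $j=0$. The bracket vanishes by (20). Since $v^*=v(\vartheta)+O(n^{-1/2})$, all these outcomes satisfy

$$T_n/v^*=z^2-1+e_n/v(\vartheta)+O(1/n).$$

Define $\epsilon_1$ by $\chi_1^2(\epsilon_1)=z^2+e_n/v(\vartheta)$. It is within $O(n^{-1/2})$ of the midpoint of $[\epsilon_-,\epsilon_+]$. By (19), all the outcomes are accepted at level $\epsilon_1-C/n$ and rejected at level $\epsilon_1+C/n$. The rejection region increases with the level, so

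$$2\Delta(n_1,n_2)+2C/n\ge c/(q\sqrt n).$$

In addition, the size jumps by at least $c/n$ at the level where the outcome with $j=0$ enters the rejection region. Hence $2\Delta(n_1,n_2)\ge c/n$. Combining the two inequalities proves the theorem. □

### A.5. Particular sample sizes

We use Dirichlet's theorem: for every real $u$ and $L\ge1$, there is a fraction $p/q$ with $q\le L$ and $|u-p/q|\le1/(qL)$. We also use that distinct fractions with denominators $q$ and $q_0$ are at least $1/(qq_0)$ apart.

*Proof of Corollary 3.1.* We have $|\tau-\tau^*|\le1/n$. In (a), $q_n(w_0)$ is therefore bounded, and Theorems 3.1 and 3.2 apply.

In (b), for every $\nu>0$ there is $c_\nu>0$ with $|\tau^*-p/q|\ge c_\nu q^{-2-\nu}$ for all fractions. This follows from the Borel–Cantelli lemma for almost every $\tau^*$, and is Roth's theorem for algebraic irrationals; see [14]. Hence $q_n(\ell^7)\ge n^{1/4-o(1)}$.

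The same inequality shows that Dirichlet's fraction has $q\ge(c_\nu L)^{1/(1+\nu)}$. It is thus within $O(L^{-(2+\nu)/(1+\nu)})$ of $\tau^*$. Taking $L$ to be a large multiple of $n^{(1+\nu)/(4+2\nu)}$ gives $q_n(w_0)\le n^{1/4+o(1)}$, which proves (b).

In (c), we may assume that $\tau^*$ is irrational. Infinitely many fractions satisfy $|\tau^*-p/q|\le q^{-2}$. For $n=\lfloor w_0^2q^4/4\rfloor$ with $q$ large, we have $q_n(w_0)\le q\le Cn^{1/4}$, and Theorem 3.2 applies. □

*Proof of Theorem 4.1.* By symmetry, let $\tau=1/2+k/(2n)$. In (a) we have $q_n(w_0)\le2$.

In (b), a fraction $p/q$ within $\ell^7/\sqrt n$ of $\tau$ satisfies $0<p/q-1/2\le k/n$. Hence $q_n(\ell^7)\ge n/(2k)$. Conversely, take an odd $q$ with $|q-n/k|\le1$, and $p=(q+1)/2$. Then

$$|\tau-p/q|=\tfrac12|k/n-1/q|\le k^2/n^2\le w_0/\sqrt n,$$

so $q_n(w_0)\le2n/k$. The claims follow from Theorems 3.1 and 3.2. □

*Proof of Theorem 4.2.* Put $w=\ell^7/\sqrt n$, and suppose first that $|\tau-p_0/q_0|<4w$ for some fraction $p_0/q_0$. Discard observations one at a time from the initially larger sample, or from either one in case of a tie. The proportion moves monotonically, by steps between $c/n$ and $C/n$. After at most $Cnw$ steps, the new proportion satisfies Assumption 2 and

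$$4w\le|\tau'-p_0/q_0|\le5w.$$

The window in Theorem 3.1 now has half-width at most $2w$. Every fraction in it differs from $p_0/q_0$ and is within $7w$ of it, so its denominator is at least $1/(7q_0w)$. Therefore

$$\Delta(n_1',n_2')\le Cq_0\ell^9/n,\tag{21}$$

which proves the second claim.

For the first claim, take Dirichlet's fraction $p_0/q_0$ for $\tau$ with $L=w^{-1/2}$. If $|\tau-p_0/q_0|<4w$, use (21) with $q_0\le L$. Otherwise discard nothing. Every fraction within $w$ of $\tau$ then differs from $p_0/q_0$ and is within $2/(q_0L)$ of it, so $q_n(\ell^7)\ge L/2$. Both cases give the bound $Cn^{-3/4}\ell^{11/2}$. □

## References

[1] Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *The Annals of Probability* **27** 454–521.

[2] Berry–Esseen bounds for degenerate U-statistics (2026). Preprint, arXiv:2612.30656.

[3] Decrouez, G. and Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli* **19** 1268–1293.

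[4] Decrouez, G. and Hall, P. (2014). Split sample methods for constructing confidence intervals for binomial and Poisson parameters. *Journal of the Royal Statistical Society, Series B* **76** 949–975.

[5] de la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *The Annals of Probability* **20** 1877–1892.

[6] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

[7] Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **50** 333–355.

[8] Götze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. *The Annals of Probability* **42** 354–397.

[9] Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research* **13** 723–773.

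[10] Gretton, A., Fukumizu, K., Harchaoui, Z. and Sriperumbudur, B. K. (2009). A fast, consistent kernel two-sample test. In *Advances in Neural Information Processing Systems 22* 673–681.

[11] Klartag, B. and Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory of Probability and Its Applications* **56** 403–419.

[12] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability* **22** 1679–1706.

[13] Puchkin, N. and Ulyanov, V. (2021). Inference via randomized test statistics. arXiv:2112.06583.

[14] Schmidt, W. M. (1980). *Diophantine Approximation*. Lecture Notes in Mathematics **785**. Springer, Berlin.

[15] Wei, A., Jalali, M. and Sutherland, D. J. (2026). Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. *Transactions on Machine Learning Research*. arXiv:2512.13997.

[16] Zhang, J.-T. (2005). Approximate and asymptotic distributions of chi-squared-type mixtures with applications. *Journal of the American Statistical Association* **100** 273–285.

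[17] Zhang, J.-T. and Smaga, Ł. (2022). Two-sample test for equal distributions in separate metric space: New maximum mean discrepancy based approaches. *Electronic Journal of Statistics* **16** 4090–4132.
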